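# The critical penalty of a Winner-Take-All network for the traveling salesman problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Neural networks for the traveling salesman problem are often run with a small penalty parameter, in the hope that only short tours will remain stable. We test this idea on the Winner-Take-All network $\mathcal N_1$ of Xu, Jin, Leung, Leung and Wong. The $n$ cities are independent and uniform in a convex planar region with $C^2$ boundary, and the results hold with high probability. The least penalty at which any tour is stable has order $(\log n)/n$. For penalties $C(\log n)/n\le A\le n^{-1/2}$, the shortest stable tour has length of order $(n/A)^{1/3}$, and the longest has length of order $n^{5/4}A^{1/2}$. If also $nA/\log n\to\infty$, there are $(n^{11/8+o(1)}A^{5/4})^n$ stable tours, and almost all are within a factor $n^{o(1)}$ of the longest. Thus the near-optimal tours lose their stability while many poor tours keep theirs. In a square, the corners raise the critical penalty to order $n^{-1/2}$ in probability.

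*Keywords:* Winner-Take-All; Automata network; Penalty parameter; Traveling salesman problem; Geometric probability

## 1. Introduction

The Euclidean traveling salesman problem (TSP) asks for a shortest closed tour through $n$ cities in the plane. It is a standard test for methods of combinatorial optimization. Random instances are especially convenient, because the optimal tour through $n$ uniform points of a fixed region has length of order $\sqrt n$ [4].

In the neural approach of Hopfield and Tank [9], the tour length is combined with penalties for violated constraints. The difficulty of choosing the penalties was recognized early [15]. Later work gives conditions for convergence to valid tours [13], conditions for the ground state to be a valid tour [8], and penalty rules for approximate solvers [2].

Xu et al. [16] enforce half of the constraints by a Winner-Take-All (WTA) mechanism, so that their network $\mathcal N_1$ has one effective penalty $A$. A closely related columnar model was studied by Tang, Tan and Yi [14]. Theorem 5 of [16] gives a number $d_c$, of the order of the diameter of a random instance, above which the stable states are exactly the tours. Since even the worst tour is then stable, the experiments in [16] use a fraction of $d_c$, or raise $A$ from zero until a tour appears.

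This leads to the question of the present paper: *how far can the penalty be lowered before no tour is stable, and which tours survive longest?* For random cities in a smooth convex region, the orders of magnitude are as follows (Theorems 1 and 2).

| Penalty | Shortest stable tour | Longest stable tour |
|---|---|---|
| $A<c(\log n)/n$ | none | none |
| $C(\log n)/n\le A\le n^{-1/2}$ | $(n/A)^{1/3}$ | $n^{5/4}A^{1/2}$ |
| $A\ge n^{-1/2}$ | $\sqrt n$ | $n$ |

When $A\le1$ and $nA/\log n\to\infty$, we also count the stable tours up to a factor $n^{o(n)}$, and show that almost all of them attain the last column up to a factor $n^{o(1)}$ (Theorem 3).

To our knowledge, neither this threshold nor these lengths have been determined before. In local search, the nearest results are due to Manthey and van Rhijn. They construct long crossing-free tours through random points [10]. They also bound from above the expected number of 2-optimal tours under random edge weights, without a matching lower bound [11].

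Geometrically, our problem is related to the angular-metric TSP [1] and to tours of bounded curvature. Savla, Frazzoli and Bullo [12] showed that a shortest tour of the latter kind through random points has length of order $n^{2/3}$. Our short tours use their idea of passing unvisited cities to successively larger cells. However, a stable tour may turn faster next to a short edge. This freedom is responsible for the different exponents above.

Section 2 translates stability into geometry. Section 3 proves the main theorems. Section 4 makes comparisons with the square, the network $\mathcal N_5$ and the Hopfield network. Section 5 concludes.

## 2. The WTA-type networks and their stable tours

### 2.1. The networks

There is a binary neuron $(x,i)$ for each city $x$ and position $i\in\mathbb Z/n\mathbb Z$. Following [16], the thresholds are zero and the weights are

$$w_{xi,yj}=-\{A\delta_{xy}(1-\delta_{ij})+B\delta_{ij}(1-\delta_{xy})+D\delta_{xy}\delta_{ij}+|x-y|(\delta_{j,i+1}+\delta_{j,i-1})\},$$

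with $B=D$. The network $\mathcal N_1$ updates one column $i$ at a time. It excites only a neuron of largest potential in that column, and the old winner has priority in a tie. The network $\mathcal N_5$, for which $A=B=D$, also updates rows in this way.

A *tour* is a directed cyclic order $x_1,\dots,x_n$ of the cities. It is represented by exciting the neurons $(x_i,i)$. Write

$$e_i=x_{i+1}-x_i,\qquad \ell_i=|e_i|,\qquad \hat e_i=e_i/\ell_i,\qquad \kappa_i=|\hat e_i-\hat e_{i-1}|,\qquad L=\sum_i\ell_i .$$

**Definition 1.** The *detour* at $x_i$ is $\Delta_i=\ell_{i-1}+\ell_i-|x_{i+1}-x_{i-1}|$. A tour is *$A$-stable* if it is a stable state of $\mathcal N_1$ with penalty $A$. The *critical penalty* $A^*$ is the least $A$ for which an $A$-stable tour exists.

**Lemma 1.** *A tour is $A$-stable if and only if $\max_i\Delta_i\le A$. Moreover,*

$$\Delta_i\ge\tfrac14\min\{\ell_{i-1},\ell_i\}\,\kappa_i^2. \tag{1}$$

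**Proof.** In the state representing the tour, the potential of $(y,i)$ is

$$-D-|y-x_{i-1}|-|y-x_{i+1}|-A\,\mathbf 1[y\ne x_i]. \tag{2}$$

Among cities $y\ne x_i$, this is largest at $y=x_{i-1}$, by the triangle inequality. Comparing with $y=x_i$ gives the first assertion. For the second, use the identity

$$\Delta_i=\frac{\ell_{i-1}\ell_i\,\kappa_i^2}{\ell_{i-1}+\ell_i+|x_{i+1}-x_{i-1}|},$$

whose denominator is at most $4\max\{\ell_{i-1},\ell_i\}$. □

Except in Section 4.1, the cities are independent and uniform in a fixed convex body $K\subset\mathbb R^2=\mathbb C$ with $C^2$ boundary. We normalize $K$ to have area one and to contain $0$ in its interior. The letters $c,C$ denote positive constants, which may depend on $K$ and change between occurrences. The symbol $\asymp$ denotes equality up to such constants. "With high probability" (whp) means with probability tending to one. Put

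$$\theta(A)=\min\{1,n^{1/4}A^{1/2}\},\qquad Q(A)=nA^{1/2}\theta(A)^{3/2}.$$

For $1/n\le A\le1$ we have $n^{1/8}\le Q(A)\le n$.

### 2.2. Paths that follow a curve

**Definition 2.** A directed path through at least two distinct cities is *$b$-smooth* if its interior detours are at most $b$. A curve $\gamma$ is *regular* if it is $C^1$ and piecewise $C^2$, and $|\gamma'|$, $1/|\gamma'|$ and $|\gamma''|$ are at most a constant $H$ independent of $n$.

For a vector $e$ and a unit vector $u$, let $g(e,u)=|e|-\langle e,u\rangle$. For every unit vector $u$ and every $a>0$,

$$\Delta_i\le g(e_{i-1},u)+g(e_i,u),\qquad g(e,u)\le\frac{|e-au|^2}{2a}. \tag{3}$$

These follow from $|e_{i-1}+e_i|\ge\langle e_{i-1}+e_i,u\rangle$ and $2a|e|\le|e|^2+a^2$, respectively.

**Lemma 2.** *Let $\gamma$ be regular, and attach distinct cities $y_1,\dots,y_k$ to parameters $t_1<\dots<t_k$. Suppose that each gap $a=t_{i+1}-t_i$ satisfies*

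$$a=O(\delta),\qquad |y_i-\gamma(t_i)|^2+|y_{i+1}-\gamma(t_{i+1})|^2=O(\delta^3a).$$

*Then $g(y_{i+1}-y_i,u)=O(\delta^3)$ when $u$ is the unit tangent at $t_i$ or $t_{i+1}$. In particular, the path is $O(\delta^3)$-smooth.*

**Proof.** For $t\in\{t_i,t_{i+1}\}$, Taylor's formula gives $|y_{i+1}-y_i-a\gamma'(t)|^2=O(\delta^3a+a^4)$. Apply (3) with $a|\gamma'(t)|$ in place of $a$. □

**Lemma 3.** *Fix $H$ and $\varepsilon>0$, and let $S$ consist of at least $\varepsilon n$ cities with prescribed labels. The following holds whp, with constants depending on $K,H,\varepsilon$. For every regular curve $\gamma$ in $K$, and every parameter interval $I$ of length $\delta$ with $C(\log n)/n\le\delta^3\le1$, at least $cn\delta^3$ cities of $S$ lie within $\delta^2$ of $\gamma(I)$.*

**Proof.** The chord over a subinterval of length $\delta/H^2$ has length at least $c\delta$ and lies within $\delta^2/2$ of $\gamma(I)$. Let $z$ be its midpoint, and choose $v\in K$ at distance at least $c$ from its line. The chord and the point $z+\delta^2(v-z)/(2\operatorname{diam}K)$ span a triangle in $K$. This triangle has area at least $c\delta^3$ and lies within $\delta^2$ of $\gamma(I)$.

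Triangles have VC dimension seven. For the empirical measure $\mu_N$ of $N$ independent points with law $\mu$, the relative deviation inequality [3] therefore states that

$$\Pr\{\mu(T)-\mu_N(T)>\eta\sqrt{\mu(T)}\text{ for some triangle }T\}\le4(2N+1)^7e^{-N\eta^2/4}.$$

Take $N=|S|$ and $\eta^2=36(\log n)/N$. Then whp every triangle in $K$ of area at least $4\eta^2$ contains at least half its expected number of cities of $S$. □

We shall join two values by rescaling the function $\psi(t)=3t^2-2t^3$. It increases from $0$ to $1$ on $[0,1]$, has zero derivative at both ends, and satisfies $|\psi'|\le3/2$ and $|\psi''|\le6$.

## 3. Theory of the stable tours

We study in turn the existence of stable tours, their lengths and their number.

### 3.1. Feasibility

The next lemma constructs stable tours. It also allows a few paths to be prescribed, which will be needed later.

**Lemma 4.** *Fix $\varepsilon,\rho\in(0,1)$ and an integer $M\ge0$, and let $S$ be the first $\lceil\varepsilon n\rceil$ cities. There is $C=C(K,\varepsilon,\rho,M)$ such that the following holds whp whenever $C(\log n)/n\le A=A(n)\le n^{-1/2}$.*

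*Take any $b\ge0$ and any family of at most $M$ disjoint $b$-smooth paths that avoid $S$ and whose end cities are at distance at least $\rho$ from $\partial K$. Then some $\max\{b,CA\}$-stable tour contains these paths, and its other edges have total length at most $C(n/A)^{1/3}$.*

**Proof.** Choose $\delta=2^{-m}$ with $A/8<\delta^3\le A$. Split $S$ by labels into three nearly equal classes $S_0,S_1,S_2$, and apply Lemma 3 to each. The implicit constants below do not depend on $C$.

Cover $K$ by two *rings*, each parametrized as

$$\Phi(r,t)=o+rR(t)e^{2\pi\mathrm it},\qquad r_0\le r\le1,\quad t\in\mathbb R/\mathbb Z,$$

where $r_0>0$ and $R$ is positive and $C^2$. For the first ring, $o=0$, the outer curve is $\partial K$, and $r_0$ is small. The second is a round annulus in the interior of $K$ that covers the hole of the first. Both maps $\Phi$ are bi-Lipschitz. Assign each city to one ring containing it. Steps 1–3 are carried out in each ring.

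*Step 1: distributing the cities among cells.* Let $J$ be the least integer with $8^J\ge C_0n\delta^3$, where $C_0=C_0(K)$ is large. Since $A\le n^{-1/2}$, we have $2^J\delta=O(1)$. For $-J\le j\le m$, put

$$(a_j,h_j)=\begin{cases}(4^j\delta,\;2^j\delta^2),&j\le0,\\ (2^j\delta,\;4^j\delta^2),&j\ge0.\end{cases}$$

At *level* $j$, divide the range of $r$ into $1/h_j$ equal *bands*, and divide each band into *cells* of $t$-length $a_j$. Each cell above level $-J$ is the union of eight cells of the preceding level. Level $m$ has one cell, the *root*.

Cities start in their cells of level $-J$. Each cell other than the root keeps six of the cities reaching it, or all if there are fewer, and passes the rest to its parent. We claim that whp at most $\log n$ cities reach the root.

The numbers passed on are monotone in the set of cities. We may therefore replace the cities by a Poisson process of intensity $2n$, which contains them whp under a suitable coupling. By the choice of $C_0$, a lowest cell has mean occupancy at most $1/3$. The number $Y$ it passes on thus satisfies $\mathbb Ee^Y\le e^{(e-1)/3}<2$. If $\mathbb Ee^Y\le2$ for eight children, independence gives

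$$\mathbb Ee^Y\le1+e^{-6}2^8<2$$

for their parent. The number reaching the root consequently has exponential moment at most $2^8$. Markov's inequality proves the claim.

*Step 2: a curve passing near all the cities.* Divide the range of $t$ into *sectors* of length $\delta$, numbered $0,\dots,1/\delta-1$. Number the cities kept by each cell. The *type* of a city consists of this number, the parity of the position of its cell in the band, and the residue of its sector modulo four.

For each band and each possible type, create a *lap* $\Phi(f(t),t)$, $0\le t\le1$, inside the band. There are 48 laps for each band below level $m$, and $O(\log n)$ at level $m$. Each city belongs to the lap of its type in the band that keeps it. On a lap of level $j$, the $t$-coordinates of the cities differ by at least $a_j$.

If $j<0$, or if the lap has no cities, take $f$ constant. Otherwise let the lap pass through its cities, joining their $r$-coordinates by rescaled copies of $\psi$. Keep $f$ constant before the first city and after the last. Since $h_j=a_j^2$ for $j\ge0$, both $f'$ and $f''$ are bounded.

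Order the laps by decreasing level, and within a level by increasing band. Between consecutive laps, insert a *transition lap* on which $f$ moves between the required values by means of $\psi$. Add a transition from $r_0$ at the start and one to $r_0$ at the end. A transition between two laps of level $j$ is given level $j$; it lies in at most two adjacent bands. The other $O(\log n)$ transitions are given level $m$.

The result is a regular curve $\gamma$ in $K$. Its speed is bounded below because its angular velocity component is $2\pi fR$. Each band of level $j<m$ meets $O(1)$ laps of that level. The total number of laps is

$$O(2^J/\delta^2+\log n)=O((n/A)^{1/3}). \tag{4}$$

*Step 3: closing the gaps.* On a lap whose type has residue $\nu$, mark the sectors congruent to $\nu+2$ modulo four. On a transition lap, mark sectors $2,4,\dots,1/\delta-2$. Follow $\gamma$. For each marked sector, select an unused city within $\delta^2$ of the corresponding arc, and attach it to the parameter of a nearest point on that arc. Use $S_1$ for the first ring and $S_2$ for the second.

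To see that this is possible, consider an arc of level $j$. An earlier selection can interfere only if its arc comes within $2\delta^2$ of this one. That earlier arc lies in one of $O(1)$ sectors, and it takes an $r$-value in a given interval of length $O(h_j+\delta^2)$. Its level $i$ is at least $j$. There are $O(1+\delta^2/h_i)$ such arcs at each level $i<m$, and $O(\log n)$ at level $m$. Their total number is

$$O(2^J+\log n)=O((n\delta^3)^{1/3}+\log n).$$

For large $C$, this is less than the $cn\delta^3$ cities supplied by Lemma 3.

Each ring now carries a path. Its first and last edges belong to transition laps and will not change.

*Step 4: joining the paths.* Decrease $\rho$, if necessary, so that the ends of the two ring paths are also at distance at least $\rho$ from $\partial K$. Arrange these and the prescribed paths in a cyclic order.

Suppose that one path ends at $x$ with last edge direction $u$, and the next starts at $y$ with first edge direction $v$. The counterclockwise circles of radius $\rho/2$ with these points and tangent directions lie in $K$. Starting at $x$, go once around the first circle. Continue to the common tangent leading to the second circle, follow it, and then follow the second circle to $y$. If the circles coincide, omit the tangent. This is a circle–segment–circle curve as in [7]. Parametrized by arc length, it is regular, lies in $K$ and has length $\asymp1$.

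Cut its parameter range into an odd number of equal intervals of length between $\delta$ and $2\delta$. For each even-numbered interval, select and attach an unused city of $S_0$ as in Step 3. Only $O(1)$ earlier selections can interfere, because there are $O(1)$ circles and segments altogether. Attach $x$ and $y$ to the ends of the curve. By Lemma 2 and (3), all new detours, including those at $x$ and $y$, are $O(\delta^3)$. The added length is $O(1)$.

*Step 5: inserting the remaining cities.* Attach every city not yet on the cycle to its own lap, at its own $t$-coordinate. Visit the cities attached to each ring curve in parameter order. We verify the hypotheses of Lemma 2.

The marked sectors ensure that each gap $a$ is at most $7\delta$. No two occupied sectors are adjacent along the curve. Hence consecutive cities in different sectors have $a\ge\delta$, and they are within $O(\delta^2)$ of their points on $\gamma$.

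Consecutive cities in the same sector belong to a lap of some level $j<0$. They have $a\ge a_j$ and are within $O(h_j)$ of their points on $\gamma$. Since $h_j^2=\delta^3a_j$, Lemma 2 applies in both cases.

Finally, $h_j/a_j\le2^J\delta=O(1)$ for $j<0$. Every edge therefore has length $O(a)$, and (4) gives the length bound. □

**Theorem 1.** *For independent uniform cities in a convex body with $C^2$ boundary, whp*

$$c\,\frac{\log n}{n}\le A^*\le C\,\frac{\log n}{n}.$$

**Proof.** The upper bound is Lemma 4 with $M=0$.

For the lower bound, choose a closed arc of $\partial K$ on which the curvature is positive. For $z$ on this arc, let $d_z(y)$ be the distance from $y$ to the tangent at $z$. Positive curvature and compactness give

$$|y-z|^2\le Cd_z(y)\qquad(y\in K). \tag{5}$$

For small $h$, the cap $\{y\in K:d_z(y)\le h\}$ has area $\asymp h^{3/2}$, uniformly in $z$.

Take $h=(c_0(\log n)/n)^{2/3}$, with $c_0$ so small that all these caps have area at most $(\log n)/(10n)$. By (5), we can choose at least $n^{1/4}$ disjoint caps. Let $E_z$ be the event that the cap at $z$ contains exactly one city, and that this city has $d_z\le h/2$. If $p_z$ and $q_z$ are the areas of the caps of depths $h$ and $h/2$, then

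$$\Pr(E_z)=nq_z(1-p_z)^{n-1}\ge n^{-1/10}.$$

For two distinct chosen caps,

$$\Pr(E_z\cap E_{z'})=n(n-1)q_zq_{z'}(1-p_z-p_{z'})^{n-2}=(1+o(1))\Pr(E_z)\Pr(E_{z'}).$$

By Chebyshev's inequality, whp some $E_z$ occurs. Let $x$ be the city in that cap.

Every other city $y$ has $d_z(y)>h$. Thus $d_z(y)-d_z(x)\ge d_z(y)/2$, while (5) gives $|y-x|\le C\sqrt{d_z(y)}$. The unit vector from $x$ to $y$ therefore has inward normal component at least

$$\max\{c\sqrt h,\;h/(2|y-x|)\}.$$

In any tour with $x=x_i$, the number $\kappa_i$ is the norm of the sum of two such vectors. Hence $\kappa_i^2\ge ch^{3/2}/\min\{\ell_{i-1},\ell_i\}$. By (1), $\Delta_i\ge ch^{3/2}$. □

**Remark 1.** The bound $d_c$ of [16] makes every tour stable. It exceeds the penalty needed to make some tour stable by a factor of order $n/\log n$.

### 3.2. Solution quality

Let $Z(A)$ be the number of $A$-stable tours, and let $Z(A,\ell)$ count those of length at most $n\ell$.

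**Lemma 5.** *For all $A,\ell>0$,*

$$\mathbb EZ(A,\ell)\le100\,\ell^2\,(35\,nA^{1/2}\ell^{3/2})^{n-2}.$$

**Proof.** Fix an order of the labels. The joint density of $e_1,\dots,e_{n-1}$ is at most one. Write these vectors in polar coordinates, and put $\chi(r)=\sqrt{1+\ell/r}$. Given the lengths and the preceding direction, (1) confines the direction of $e_i$ to a set of measure at most

$$2\pi\sqrt{A/\min\{\ell_{i-1},\ell_i\}}\le2\pi\sqrt{A/\ell}\;\chi(\ell_{i-1})\chi(\ell_i).$$

Each factor $\chi(\ell_i)\ge1$ occurs at most twice, and $r\chi(r)^2=r+\ell$. Also,

$$\mathbf 1[L\le n\ell]\le e^n\prod_{i<n}e^{-\ell_i/\ell}.$$

The probability that the fixed order is counted is therefore at most

$$2\pi e^n\bigl(2\pi\sqrt{A/\ell}\bigr)^{n-2}\prod_{i=1}^{n-1}\int_0^\infty(\ell_i+\ell)e^{-\ell_i/\ell}\,d\ell_i. \tag{6}$$

Each integral equals $2\ell^2$. Multiply by $(n-1)!\le n^{n-2}$. □

Long stable tours are obtained by turning only at pairs of cities that are $O(n^{-1/2})$ apart. At such a pair, a turn through $\theta(A)$ costs a detour of $O(A)$. Part (ii) of the next lemma will be used for counting.

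**Lemma 6.** *Fix $\rho,\lambda>0$, and let $\Pi$ be a Poisson process of intensity $\lambda n$ in the disc $\mathbb B(0,\rho)$. There are $\eta,C'>0$, depending on $\rho$ and $\lambda$, such that the following holds for $C'(\log n)/n\le A\le1$ and large $n$. All other constants in the statement depend only on $\rho$.*

*There are numbers $\tau\asymp\theta(A)$ and $N\in[\eta n/2,\eta n]$, and a randomized rule that whp produces a path on points of $\Pi$. Its edges are alternately called short and long, the first and last being short, and it has these properties.*

*(i) There are $2N-1$ long edges, each of length $\asymp\tau$. If $e$ is a short edge and $u$ is the direction of an adjacent long edge, then $g(e,u)=O(A)$. In particular, the path is $O(A)$-smooth.*

*(ii) Put $k=\lceil\log n\rceil$ and $w=\sqrt{A\tau/k}$. Divide each odd-numbered long edge into $2k+1$ equal parts. Call the rectangles of half-width $w$ around the even-numbered parts* slots. *Let $G$ be the set of points lying in at least $cN\tau w$ slots, with $G=\varnothing$ if the rule fails. Then $G\subset\mathbb B(0,\rho)$ and its area satisfies $\mathbb E|G|\ge c$.*

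**Proof.** Put $s=n^{-1/2}$, $T=\lceil C_1/\theta(A)\rceil$ and $\tau=2\pi/T$, where $C_1=C_1(\rho)$ is large. For large $n$,

$$s\tau^2\le A,\qquad \tau^2/s\ge c\min\{\sqrt n,nA\}\ge cC'\log n\ge1. \tag{7}$$

*Step 1: a random curve.* Let $\xi_0,\xi_1,\dots$ be independent and uniform in $\mathbb B(0,1/4)$, and independent of $\Pi$. Define $\lfloor\eta n/T\rfloor$ *revolutions* of a curve by

$$\gamma(2\pi j+t)=\frac\rho2\Bigl(e^{\mathrm it}+\xi_j+\psi(t/2\pi)(\xi_{j+1}-\xi_j)\Bigr),\qquad0\le t\le2\pi.$$

The term added to $e^{\mathrm it}$ has first derivative at most $0.12$ and second derivative at most $0.08$ in norm. Hence $\gamma$ is regular. Its tangent turns once per revolution, at rate at least $1/2$.

Let $N=T\lfloor\eta n/T\rfloor$. For $1\le i\le N$, choose $t_i$ independently and uniformly in $[(i-1)\tau,(i-3/4)\tau]$, and put

$$\sigma_i=\{\gamma(t_i)+a\gamma'(t_i):0\le a\le\tau/2\}.$$

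These segments lie in $\mathbb B(0,3\rho/4)$. We need three facts about them.

- Pairwise nonadjacent revolutions, with their segments, are mutually independent.
- A set of diameter $O(\tau)$ meets $O(1)$ segments of any one revolution. Indeed, in each quarter of a revolution the curve advances in a fixed direction at speed bounded below.
- For each revolution and each measurable $F\ge0$,

$$\mathbb E\sum_{i\text{ in the revolution}}F(\gamma(t_i),\arg\gamma'(t_i))\le\frac C\tau\iint F(z,\alpha)\,dz\,d\alpha. \tag{8}$$

To prove (8), note that the densities of the $t_i$ sum to at most $4/\tau$. With $\zeta=\xi_{j+1}-\xi_j$, the pair $(\xi_j,\zeta)$ has bounded density and bounded support. For fixed $\zeta$, the map $(\xi_j,t)\mapsto(\gamma,\arg\gamma')$ is injective for $0\le t<2\pi$, with Jacobian at least $\rho^2/8$. A change of variables gives (8).

*Step 2: choosing pairs.* Use a square grid of side $s$. A square is a *candidate* for the first or last third of $\sigma_i$ if it meets that third, contains exactly two points of $\Pi$, and the line through these points makes angle at most $\tau$ with $\sigma_i$.

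Condition on the segments. Each third meets at least $c\tau/s$ squares. Each is independently a candidate with probability at least $c(\lambda)\tau$, since the direction between two uniform points of a square has density bounded below. By (7) and Chernoff's bound, if $C'$ is large then whp each of these thirds has at least $c_1\tau^2/s$ candidates. Here $c_1=c_1(\rho,\lambda)$.

Now condition on $\Pi$ instead. In one revolution, a given square is a candidate $O(1)$ times, and by (8) the expected number is $O(\tau s)$. Over all revolutions the expectation is $O(\eta n\tau^2s)=O(\eta\tau^2/s)$. Take $\eta$ small, and apply Chernoff's bound separately to the even and odd revolutions. For large $C'$, whp every square is a candidate at most $c_1\tau^2/s$ times.

By Hall's theorem, we can select distinct candidates for all $2N$ thirds. Visit the selected pairs in order, orienting each pair along its segment. The short edges are those within pairs.

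An edge between successive pairs near $t_i$ equals $a\gamma'(t_i)+O(\tau^2+s)$, with $\tau/6\le a\le2\tau$. By (7), its length is $\asymp\tau$ and its direction is within $O(\tau)$ of $\gamma'(t_i)$. Thus adjacent edges make angle $O(\tau)$. For a short edge this gives $g(e,u)=O(s\tau^2)=O(A)$. Together with (3), this proves (i).

*Step 3: the area covered by the slots.* We use Córdoba's $L^2$ argument for thin rectangles [6]. Put $\Lambda=N\tau w$. Since $Q(A)\ge n^{1/8}$, we have $\Lambda\to\infty$, and so $s^2\le\tau w$. Since $A\le\theta(A)$, we have $w=o(\tau)$. In particular, all slots lie in $\mathbb B(0,\rho)$, and $b=s+w$ satisfies $b^2=O(\tau w)$.

Let $R_i$ be the union of the slots on the $i$th odd-numbered long edge. It has area $\asymp\tau w$ and lies within $O(b)$ of $\sigma_i$. It is contained in a strip of width $2w$ whose direction is within $O(s/\tau)$ of that of $\sigma_i$.

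Suppose that the lines of $\sigma_i$ and $\sigma_j$ make angle $\alpha\in[0,\pi/2]$. Then $|R_i\cap R_j|=O(\tau w)$ always, and $|R_i\cap R_j|=O(w^2/\alpha)$ if $\alpha\ge Cb/\tau$. The intersection is empty unless the segments are within $O(b)$ of each other. Given $\sigma_i$ and the direction of $\sigma_j$, this confines $\gamma(t_j)$ to a set of area $O(\tau^2\alpha+\tau b)$. These bounds depend only on the segments, whichever candidates were selected.

By (8), a revolution independent of $\sigma_i$ therefore contributes at most

$$\frac C\tau\Bigl(\frac b\tau\cdot\tau b\cdot\tau w+\tau^2w^2\Bigr)=C(b^2w+\tau w^2)=O(\tau w^2)$$

to $\mathbb E\sum_j|R_i\cap R_j|$. There are $O(N\tau)$ revolutions. The revolution containing $\sigma_i$ and its two neighbours contribute $O(\tau w)$.

Let $F=\sum_i\mathbf 1_{R_i}$, with $F=0$ if the rule fails. Summing over $i$ gives

$$\mathbb E\int F^2=O(\Lambda^2+\Lambda)=O(\Lambda^2).$$

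With probability at least $1/2$, we thus have both $\int F\ge c_2\Lambda$ and $\int F^2\le C\Lambda^2$. On this event, the set $G=\{F\ge c_2\Lambda/(2\pi\rho^2)\}$ satisfies $\int_GF\ge c_2\Lambda/2$. The Cauchy–Schwarz inequality gives $|G|\ge c$. These constants depend only on $\rho$, which proves (ii). □

**Theorem 2.** *Let the cities be independent and uniform in a convex body with $C^2$ boundary.*

*(i) Whp, simultaneously for all $A>0$, every $A$-stable tour satisfies*

$$c\max\{\sqrt n,(n/A)^{1/3}\}\le L\le C\min\{n,n^{5/4}A^{1/2}\}.$$

*(ii) For every sequence $A=A(n)\ge C(\log n)/n$, whp each of these two bounds is attained, up to a constant factor, by an $A$-stable tour.*

**Proof.** (i) The bound $L\ge c\sqrt n$ holds whp for all tours [4]. By Theorem 1, it remains to prove the lower bound for $1/n\le A\le1$. With $\ell=(70n)^{-2/3}A^{-1/3}$, Lemma 5 gives $\mathbb EZ(A,\ell)=O(2^{-n})$. Apply this to the $O(\log n)$ powers of two in the range. A stable tour remains stable when $A$ is rounded up, so the lower bound holds for all $A$.

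For the upper bound, summation by parts gives the classical inequality between length and turning (compare [5]):

$$L=\sum_i\langle x_{i+1}-x_i,\hat e_i\rangle=\sum_i\langle x_i,\hat e_{i-1}-\hat e_i\rangle\le C\sum_i\kappa_i.$$

Let $r_x$ be the distance from $x$ to its nearest other city. By (1), $L\le C\sqrt A\sum_xr_x^{-1/2}$. Moreover,

$$\sum_xr_x^{-1/2}\le n^{5/4}+\sum_{x\ne y}\varphi(x,y),\qquad\varphi(x,y)=|x-y|^{-1/2}\,\mathbf 1[|x-y|\le n^{-1/2}].$$

Uniformly in $x$, we have $\int\varphi(x,y)\,dy=O(n^{-3/4})$ and $\int\varphi(x,y)^2dy=O(n^{-1/2})$. The double sum has mean $O(n^{5/4})$ and variance $O(n^2n^{-1/2}+n^3n^{-3/2})=O(n^{3/2})$. It is therefore $O(n^{5/4})$ whp. Together with $L\le n\operatorname{diam}K$, this proves (i).

(ii) Let $C_2$ be a large constant. For a short tour, apply Lemma 4 with $M=0$ and parameter $\min\{A/C_2,n^{-1/2}\}$.

For a long tour, choose $\rho<1$ with $\mathbb B(0,2\rho)\subset K$. Under a suitable coupling, the last $\lfloor n/2\rfloor$ cities whp contain a Poisson process of intensity $n/4$. Apply Lemma 6 to this process with parameter $\min\{A/C_2,1\}$. The resulting path has length at least $cn\theta(A)$. Complete it by Lemma 4, with $\varepsilon=1/2$, $M=1$ and parameter $\min\{A/C_2,n^{-1/2}\}$. All detours are $O(A/C_2)$, hence at most $A$. □

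**Remark 2.** At the critical penalty, every stable tour exceeds the optimum by a factor of at least $cn^{1/6}(\log n)^{-1/3}$. In the other direction, fix $r\ge1$. If a tour within a factor $r$ of the optimum is stable, part (i) forces $A\ge cr^{-3}n^{-1/2}$. Part (ii), applied at this lower value, then supplies a stable tour of length at least $c(r)n$. Thus whp every penalty that retains a constant-factor approximation also retains a tour within a constant factor of the worst possible length.

### 3.3. Counting bounds

Long stable tours might be rare exceptions. We show that they form the overwhelming majority.

**Theorem 3.** *Let the cities be independent and uniform in a convex body with $C^2$ boundary. Suppose that $A=A(n)\le1$ and $nA/\log n\to\infty$. For every fixed $\varepsilon>0$, whp*

$$n^{-\varepsilon n}Q(A)^n\le Z(A)\le n^{\varepsilon n}Q(A)^n, \tag{9}$$

*and at most a fraction $n^{-\varepsilon n}$ of the $A$-stable tours have length below $n^{1-\varepsilon}\theta(A)$.*

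**Proof.** By Theorem 2(i), whp $Z(A)=Z(A,C\theta(A))$. Lemma 5 and Markov's inequality give the upper bound in (9).

For the lower bound, we build paths with long edges from a small share of the cities, and insert most other cities into their slots. Fix a small $\varepsilon>0$. Put $A'=A/\omega$, where $\omega=\min\{\log n,\sqrt{nA/\log n}\}$. Then

$$A'=o(A),\qquad nA'/\log n\to\infty,\qquad Q(A')=n^{-o(1)}Q(A).$$

Write $K_r$ for the set of points of $K$ at distance at least $r$ from $\partial K$. Choose $\rho$ with $|K_{3\rho}|\ge1-\varepsilon^2$. Let $c_3=c_3(\rho)<1$ be a lower bound for $\mathbb E|G|$ in Lemma 6, and choose $M$ with $(1-c_3)^M\le\varepsilon^2$. Recall that $c_3$ does not depend on the intensity.

Reserve the first $\lceil\varepsilon n\rceil$ cities for Lemma 4. Under a suitable coupling, the next $\lceil\varepsilon n\rceil$ cities whp contain $M$ disjoint independent Poisson processes, each of intensity $\varepsilon n/(2M)$. Call the remaining cities *free*.

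For each process, choose an independent uniform centre $o\in K_{2\rho}$, and apply Lemma 6 in $\mathbb B(o,\rho)$ with parameter $A'$. By translation invariance, the resulting covered set is $o+G$, with $G$ independent of $o$. For $z\in K_{3\rho}$ we have $z-G\subset K_{2\rho}$, and therefore

$$\Pr(z\in o+G)=\mathbb E|G|/|K_{2\rho}|\ge c_3.$$

The expected area missed by all $M$ covered sets is at most $2\varepsilon^2$. With probability at least $1-2\varepsilon-o(1)$, all $M$ paths exist and the missed area is at most $\varepsilon$. Condition on such an outcome.

Let $d=\lceil cN\tau w\rceil$, with the quantities of Lemma 6. Then $d=n^{-o(1)}Q(A)$. The free cities are independent of the slots. By Chernoff's bound, whp the following both hold:

- Some number $n'\ge(1-4\varepsilon)n$ of free cities lie in at least $d$ slots each.
- Each slot contains $O(n\tau w/k)=O(d/k)$ free cities.

For the second statement, we use $d/k\ge n^{1/9}$ and a union bound over the $O(n\log n)$ slots.

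Give each of these $n'$ cities a list of $d$ slots containing it. If each chooses independently and uniformly from its list, a given city shares its slot with probability $O(1/k)$. Hence at least half of the $d^{n'}$ assignments have at most $\varepsilon n$ cities in shared slots. Delete those cities from the assignment. Each resulting partial assignment arises from at most $d^{\varepsilon n}$ full assignments. We obtain at least

$$\tfrac12d^{(1-5\varepsilon)n}$$

distinct partial assignments with at most one city per slot.

For each of them, insert the assigned cities into the long edges, in the order of their slots. Let $u$ be the direction of one such long edge. Each edge replacing it has component at least $c\tau/k$ along $u$, and at most $2w$ across $u$. By (3),

$$g(e,u)=O(w^2k/\tau)=O(A').$$

The adjacent short edges satisfy the same bound by Lemma 6(i). All $M$ paths therefore remain $O(A')$-smooth.

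Lemma 4, with parameter $\min\{A',n^{-1/2}\}$, completes every one of these path families. Since $A'=o(A)$, the resulting tours are $A$-stable. The ends of the paths do not depend on the assignment, so different assignments give different tours.

As $Q(A)\le n$, we conclude that $Z(A)\ge n^{-6\varepsilon n}Q(A)^n$ with probability at least $1-2\varepsilon-o(1)$. Since $\varepsilon$ can be arbitrarily small, the lower bound in (9) holds whp for every fixed $\varepsilon$.

Finally, Lemma 5 gives whp

$$Z(A,n^{-\varepsilon}\theta(A))\le n^{-(3\varepsilon/2-o(1))n}Q(A)^n.$$

Divide by the lower bound in (9), taken with $\varepsilon/4$. This proves the last assertion. □

**Remark 3.** For $A\le n^{-1/2}$ we have $Q(A)=n^{11/8}A^{5/4}$. Throughout the range of Theorem 3, almost every stable tour has length at least $n^{3/4-o(1)}$. Here "almost every" refers to counting tours. The network dynamics may reach them with unequal probabilities.

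## 4. Comparisons

### 4.1. Comparison of smooth regions with the square

The smoothness assumption in Theorem 1 cannot be dropped.

**Theorem 4.** *Let the cities be independent and uniform in $[0,1]^2$. For every $\varepsilon>0$ there is $C$ such that, for large $n$, the following holds with probability at least $1-\varepsilon$. We have $A^*\ge n^{-1/2}/C$, and some tour of length at least $n/C$ is $Cn^{-1/2}$-stable.*

**Proof.** Let $s_1<s_2$ be the two smallest coordinate sums of cities, and let $x$ have sum $s_1$. If $y$ has sum $s\ge s_2$, then $|y-x|\le2s$, and the component of $y-x$ along the diagonal is $(s-s_1)/\sqrt2$. By (1), the detour at $x$ in any tour is at least $c(s_2-s_1)^3/s_2^2$. The pair $(ns_1^2/2,ns_2^2/2)$ converges in law to the first two points of a unit Poisson process. This proves the lower bound.

For the construction, divide the square into $m\times m$ cells, where $m=\lfloor\sqrt{n/\lambda}\rfloor$ and $\lambda$ is a large constant. Call a cell *rich* if it contains at least two cities, and *poor* otherwise. By Chernoff's bound, any $k$ specified cells are all poor with probability at most $e^{-\lambda k/8}$.

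Consider the $i$ rows or columns nearest to each side, and in each take the first $i$ cells from either end. This gives at most $8i$ strings of length $i$. The probability that, for some $i\le m$, one of them contains at least $i/20$ poor cells is at most

$$\sum_{i\ge1}8i\,2^ie^{-\lambda i/160}.$$

This is less than $\varepsilon/2$ for large $\lambda$. Assume that no such string exists.

Colour the cells by the sum of their indices modulo four. Reserve one colour for each of the directions left, right, down and up. Consider a cell with exactly one city. If it is at least as far from the vertical sides as from the horizontal sides, we give it private rich partners to its left and right in its row. Otherwise we give it partners below and above in its column.

Choose left partners from left to right. If the cell has position $i$ in its row, the first $i$ cells form one of the strings above. Since the cell is poor, $i>20$. At least $i/5$ preceding cells have the required colour. Fewer than $i/20$ are poor, and fewer than $i/20$ have already been taken. A partner is therefore available. The other three directions are treated in the same way.

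Form a *block* by visiting all cities of one partner, then the single city, then all cities of the other partner. Each unused rich cell forms a block by itself. By (3), the detour at a single city is at most $2/m$. Every other city has a tour neighbour in its own cell, so its detour is at most $2\sqrt2/m$. Hence every cyclic order of the blocks gives a $(3/m)$-stable tour.

The strings with $i=m$ show that there are at least $0.95m^2$ rich cells. There are thus at least $m^2/3$ blocks, and they start in distinct cells. At most $(m/5+2)^2$ of them start within distance $1/10$ of a given point. A uniformly random cyclic order of the blocks therefore has expected length at least $cm^2$, and some order attains this. □

### 4.2. Comparison of $\mathcal N_1$ with $\mathcal N_5$

A tour is stable for $\mathcal N_5$ if no column update and no row update changes it. The bounds of Theorem 2(i) therefore apply to $\mathcal N_5$ as well. Its row updates force a polynomially larger critical penalty.

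**Theorem 5.** *For independent uniform cities in a convex body with $C^2$ boundary, whp $\mathcal N_5$ has no stable tour at any penalty $A\le cn^{-9/14}$.*

**Proof.** Use (2) to compare the neurons $(x_i,i)$ and $(x_i,i+1)$. Row stability gives

$$\ell_{i-1}+\ell_i\le A+|x_{i+2}-x_i|\le A+\ell_i+\ell_{i+1}.$$

The same argument in the reverse direction shows that $|\ell_{i+1}-\ell_{i-1}|\le A$ for all $i$.

These conditions are monotone in $A$, so take $A=cn^{-9/14}$. By Theorem 2(i), it suffices to count tours of length at most $n\ell$, where $\ell=C\theta(A)$.

Repeat the calculation (6), integrating successively over $\ell_{n-1},\dots,\ell_3$. Each variable is now confined to an interval of length $2A$, and its integrand is at most $\ell$. The expected number of tours is consequently at most

$$n^{O(1)}(CnA^{3/2}\ell^{1/2})^{n-3}\le n^{O(1)}(Cn^{9/8}A^{7/4})^{n-3}.$$

For small $c$, this tends to zero. □

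### 4.3. Comparison with the Hopfield network

Consider the usual Hopfield energy, in which each squared row or column violation has weight $A/2$. Switching off $(x_i,i)$ in a tour changes the energy by $A-\ell_{i-1}-\ell_i$. A tour that is a local minimizer under single-neuron changes thus has length at most $nA/2$. For this network, a penalty of order $n^{-1/2}$ could retain only tours within a constant factor of the optimum.

In $\mathcal N_1$, a neuron can be switched off only if another in its column is switched on. The cheapest replacement repeats a neighbouring city, which subtracts $|x_{i+1}-x_{i-1}|$ from the gain. The penalty therefore controls detours, and long edges can survive if they are nearly aligned. This is why the same penalty retains tours of length of order $n$.

## 5. Conclusion

For random cities in a smooth convex region, we have determined the order of the critical penalty of $\mathcal N_1$. From a constant multiple of that penalty upward, we have determined the orders of the shortest and longest stable tours. When $A\le1$ and $nA/\log n\to\infty$, we have also found the exponents governing their number and typical length. No choice of penalty separates the near-optimal tours from the poor ones by stability alone. Any such selection on large instances must come from the initial state, the dynamics or the penalty schedule.

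We have not determined the penalty at which a randomly initialized network first reaches a tour. It also remains open whether $nA^*/\log n$ converges, and what the exact order of the critical penalty is for $\mathcal N_5$.
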